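\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\tu}{\widetilde{u}}

\begin{document}

\title{Luenberger-like observers for reaction--diffusion--ODE networks,\\
with sharp noise exponents for vector-valued species}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
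We estimate the state of a reaction--diffusion--ODE system, such as the anthracnose model, when some species are measured on the whole domain with an error at most $\delta$ in $L^2$. The kinetics is known, globally Lipschitz in the state and measurable in time and space. It follows a given interaction network in which some couplings are strongly monotone. Assume that the measured species form a zero forcing set, for a rule which forbids a diffusing species to force a non-diffusing one. We give an explicit observer whose error on species $i$ at time $T\le1$ is $O(\delta T^{-p_i})$, where the exponents come from finitely many linear programs. In the worst case over the kinetics, and when the ratio of the Lipschitz constant to the monotonicity constant is large enough, this is optimal in two senses. The forcing condition is necessary if the species have at least two components, and no estimator has a smaller exponent if they have at least four. The optimal exponents can grow exponentially with the number of species, even for scalar species without diffusion and with four outputs.
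\end{abstract}

\section{Introduction}

\qquad Anthracnose is a fungal disease of the coffee berry whose intensity is hard to measure directly. The model of \cite{fotsa}, as revised by Fotsa Mbogne, Houpa Danga and B\'ekoll\'e \cite{FHB}, reads
\begin{align}
\partial_t\theta&=\alpha(t,x)\left(1-w(t,x)\theta\right)+\dv\left(A(t,x)\nabla\theta\right),\label{An1}\\
\partial_tv&=\beta(t,x,\theta)\left(1-\frac{v}{(1+\varepsilon-\theta)\,\eta(t,x)\,v_{\max}}\right),\label{An2}\\
\partial_t\rho&=\overline{\gamma}(t,x,\theta,v,\rho)\,(1-\rho),\label{An3}
\end{align}
on a domain $U$, with no flux through $\partial U$. The inhibition rate $\theta$ is hidden. The berry volume $v$ and the rot volume $v_r=\rho v$ are measured. The within-host model is obtained by dropping the variable $x$.

In \cite{FHB} an observer is designed for the within-host model and then carried over to the spatial one. It uses the derivative $\partial_t\rho$ of a measurement, and its analysis concerns exact data and large times. The authors point out that the estimate is needed within one season and that real measurements are noisy. A stochastic filter was later studied in \cite{filter}.

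The model has several outputs, its hidden variable acts monotonically on a measured one, its parameters are only measurable in time, and only some of its species diffuse. We ask when a model with these features has an observer of arbitrary speed, and how accurate an estimate can be after a short time. We therefore consider $n$ species $u_i(t,x)\in\R^m$, indexed by a set $V$, with
\begin{equation}
\partial_tu_i=\dv\left(A_i(t,x)\nabla u_i\right)+f_i(t,x,u),\qquad i\in V,\label{Net}
\end{equation}
where some of the $A_i$ vanish. The species of a subset $S\subseteq V$ are measured:
\begin{equation}
y_i=u_i+\nu_i,\qquad \Vert\nu_i(t)\Vert\le\delta,\qquad i\in S.\label{Out}
\end{equation}
Here $\Vert\cdot\Vert$ is the norm of $L^2(U;\R^m)$ for the measure $dx/|U|$.

\begin{definition}
The optimal error on species $i$ at time $T$ is
\[
\cR_i^f(T,\delta)=\inf_{\Psi}\ \sup_{u,\nu}\ \Vert\Psi(y|_{(0,T)})-u_i(T)\Vert .
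\]
The supremum is over all solutions of \eqref{Net} and all noises allowed by \eqref{Out}. The infimum is over all maps $\Psi$, which may depend on the whole model, on $T$ and on $\delta$.
\end{definition}

The kinetics $f$ ranges over a class $\cF(a,b)$ given by an interaction network, a monotonicity constant $a$ and a global Lipschitz constant $b$. From the network we define a combinatorial property, ``$S$ is forcing'', and, when it holds, exponents $p_i^\ast$. We prove the following results.

\begin{enumerate}
\item[$(i)$] If $S$ is forcing, a copy of the model with a pointwise linear output injection converges at any prescribed rate. With a time-dependent gain it gives $\cR_i^f(T,\delta)\le C\delta T^{-p_i^\ast}$ for $T\le1$. This holds for all $m\ge1$ and for measurable diffusion matrices (Theorem \ref{Upper}).

\item[$(ii)$] If $S$ is forcing, $b/a$ is large enough and $m\ge4$, then
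\[
\sup_{f\in\cF(a,b)}\cR_i^f(T,\delta)\asymp\delta\,T^{-p_i^\ast}\qquad\text{as }T\to0,\text{ for every }i\in V.
\]
If $S$ is not forcing, $b/a$ is large enough and $m\ge2$, this supremum is infinite for some $i$. When each equation has at most one monotone coupling, the conditions on $m$ become $m\ge2$ and $m\ge1$ (Theorem \ref{Lower}).

\item[$(iii)$] There are networks with two measured species and $n=3L+2$ species in all for which $\max_ip_i^\ast=5\cdot2^{L-1}-2$. The same exponent is optimal for a network of $6L+4$ scalar ordinary differential equations with four outputs (Proposition \ref{Expo}).
\end{enumerate}

For ordinary differential equations with one output, high-gain observers go back to \cite{GHO}, and to \cite{GK} for monotone couplings; see \cite{Wei} for a dual problem. The closest results with several outputs are those of Bornard, Hammouri and Busawon \cite{BH,HBB}. Their sufficient condition asks for weights in arithmetic progression along each chain of integrators. We use concave weights. These exist for every forcing set, and the smallest ones turn out to be the exact exponents. Zero forcing characterizes the strong structural controllability and observability of linear systems \cite{MZC,Jia}, and time-varying coefficients are treated in \cite{RHS}; those results are qualitative. Seidman \cite{Seidman} found the small-time exponent of time-invariant linear systems. With noise bounded as in \eqref{Out} it is smaller than the dimension, in contrast with $(iii)$.

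For semilinear systems with distinct diffusivities, Kitsos, Besan\c{c}on and Prieur \cite{KBP} design high-gain observers for two or three equations on an interval. A related stabilization problem for three equations, with finitely many actuators, is solved in \cite{KKF}. We know of no earlier result for general networks of diffusing and non-diffusing species, and of no earlier determination of the exponents in $(ii)$, even without diffusion.

Section \ref{SecModel} describes the networks and their exponents. In Section \ref{SecObs} we design the observers (Subsection \ref{SubDesign}), compare them with all other estimators (Subsection \ref{SubEval}) and compute an example (Subsection \ref{SubEx}). Section \ref{SecAn} returns to anthracnose, and Section \ref{SecConc} concludes.

\section{Modelling by networks of mobile and immobile species\label{SecModel}}

\qquad Let $U$ be a bounded Lipschitz domain in any dimension. A \emph{network} consists of the sets $S\subseteq V$, a partition of $V$ into \emph{mobile} and \emph{immobile} species and, for each $i\in V$, the following data:
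\begin{itemize}
\item a set $N(i)\subseteq V$ containing $i$, which lists the species that may act on $i$;
\item a subset $M(i)\subseteq N(i)\setminus\{i\}$ of species that act monotonically, with signs $s_{ij}=\pm1$, $j\in M(i)$.
\end{itemize}
The network is \emph{simple} if each $M(i)$ has at most one element. We fix $0<a\le b$ and make three assumptions.

\begin{assumption}\label{H1}
Each $f_i$ is measurable in $(t,x)$, $f_i(\cdot,\cdot,0)\in L^2_{loc}([0,\infty);L^2(U;\R^m))$, and
\[
|f_i(t,x,u)-f_i(t,x,\tu)|\le b\sum_{k\in N(i)}|u_k-\tu_k|.
\]
\end{assumption}

\begin{assumption}\label{H2}
If $j\in M(i)$ and $u_k=\tu_k$ for all $k\neq j$, then
\[
s_{ij}\left(f_i(t,x,u)-f_i(t,x,\tu)\right)\cdot(u_j-\tu_j)\ge a|u_j-\tu_j|^2.
\]
\end{assumption}

\begin{assumption}\label{H3}
The matrices $A_i(t,x)$ are measurable. There are $d_i\ge0$ and $\Lambda\ge1$ such that $A_i\xi\cdot\xi\ge d_i|\xi|^2$ and $|A_i\xi|\le\Lambda d_i|\xi|$ for all $\xi$. Moreover $d_i>0$ exactly when $i$ is mobile.
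\end{assumption}

The class $\cF(a,b)$ consists of the kinetics which satisfy Assumptions \ref{H1} and \ref{H2}. The matrices $A_i$ are fixed. Diffusion acts separately on the $m$ components of a species, with the no-flux boundary condition. Ordinary differential equations are the case where no species is mobile and nothing depends on $x$.

\subsection{Well-posedness of the model}

\qquad Let $H=L^2(U;\R^m)$, with scalar product $\langle\cdot,\cdot\rangle$. Put $X_i=H^1(U;\R^m)$ if $i$ is mobile and $X_i=H$ otherwise. Solutions are weak solutions such that $u_i\in L^2(I;X_i)\cap H^1(I;X_i')\subset C(I;H)$ on compact time intervals $I$.

\begin{proposition}\label{WP}
For each initial value in $H^n$, the system \eqref{Net} has a unique global solution. The same holds for any reaction term which is measurable in time, Lipschitz on $H^n$ locally uniformly in time, and locally square integrable in time at $u=0$.
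\end{proposition}

\begin{proof}
Replace the reaction term by a given source in $L^2(I;H^n)$. Each mobile equation has a unique solution by Lions' theorem for bounded, measurable, quasi-coercive forms \cite[Ch.~XVIII]{DL}, and each immobile equation is solved by integration. By the energy inequality, the map from the source to the solution has Lipschitz constant at most $1/k$ in $L^2(I,e^{-2kt}dt;H^n)$. For large $k$ the contraction principle applies.
\end{proof}

\subsection{Forcing sets and their exponents}

\qquad A \emph{link} is a pair $(i,j)$ such that $j\in M(i)$ and such that $j$ is mobile if $i$ is mobile. After enlarging $\Lambda$ we may assume that
\begin{equation}
d_i\le\Lambda d_j\qquad\text{for every link }(i,j).\label{dcomp}
\end{equation}
Declare the species of $S$ known, and apply the following rule as long as possible: \emph{if $(i,j)$ is a link and $j$ is the only unknown species of $N(i)$, then $j$ becomes known.} We say that $S$ is \emph{forcing} if all species can become known in this way. Without the condition on mobility this is a usual zero forcing rule.

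\begin{definition}
A cascade is a set $\cC$ of links with the following properties. Each $j\notin S$ is the second element of exactly one link $(i,j)\in\cC$, and no $j\in S$ is. The relation $\prec$, defined by $k\prec j$ when $(i,j)\in\cC$ and $k\in N(i)\setminus\{j\}$, has no cycle.
\end{definition}

The links used in a successful application of the rule form a cascade. Conversely, given a cascade, we give rank $0$ to the measured species and ranks $1,\dots,q$ to the others, compatibly with $\prec$. The rule can then be applied in the order of the ranks. So $S$ is forcing if and only if there is a cascade.

Two links $(i,j)\ne(i,j')$ of $\cC$ would give $j\prec j'\prec j$. Hence each $i$ has at most one \emph{successor} $i^+$ with $(i,i^+)\in\cC$. Since $i\prec i^+$, the cascade splits $V$ into chains which start in $S$. We write $o(i)$ for the first element of the chain of $i$.

\begin{definition}
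A profile of $\cC$ is a vector $p\in\R^V$ which vanishes on $S$ and satisfies, for all $(i,j)\in\cC$,
\begin{equation}
p_j\ge p_i+1,\qquad p_j\ge p_k\quad(k\in N(i)),\qquad 2p_j\ge p_i+p_k\quad(k\in N(j)).\label{LP}
\end{equation}
A pair $(\cC,p)$ is optimal if it minimizes $\sum_ip_i$ among all cascades and all their profiles.
\end{definition}

Profiles are nonnegative. With the notation
\[
\omega_i=\max\Big(1,\ \max_{k\in N(i)}p_k-p_i\Big),
\]
the conditions \eqref{LP} say that $p_j=p_i+\omega_i$ and $\omega_j\le\omega_i$. In particular $p$ is concave along each chain. In Subsection \ref{SubEval} a hidden species $i$ will have size $\lambda^{p_i}$ and will vary on the time scale $\lambda^{-\omega_i}$.

Put $h_i=3^q-3^{q-\operatorname{rank}(i)}$. Let $h_i^+=h_{i^+}$ if $i$ has a successor and $h_i^+=3^q$ otherwise. If $(i,j)\in\cC$ and $j$ has rank $r$, then $h_j-h_k\ge2\cdot3^{q-r}$ for $k\in N(i)\setminus\{j\}$, while $3^q-h_j=3^{q-r}$. Thus $h$ is a profile, and
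\begin{equation}
h_k\le h_i^+-1\quad(i\in V,\ k\in N(i)\setminus\{i^+\}),\qquad
h_j^+-h_j\le h_i^+-h_i-1\quad((i,j)\in\cC).\label{margin}
\end{equation}
When $S$ is forcing, the profiles therefore form a nonempty finite union of closed polyhedra in $[0,\infty)^V$, and an optimal pair exists. We denote its profile by $p^\ast$; it will turn out to be unique.

We say that $i$ is \emph{driven by} $j$ if $(i,j)$ is a link, in $\cC$ or not, and $p_j>p_k$ for all $k\in N(i)\setminus\{j\}$. Optimality is used only through the next property.

\begin{proposition}\label{Exchange}
For an optimal pair $(\cC,p)$, if $i$ is driven by $j$ then $\omega_j\ge\omega_i$.
\end{proposition}

\begin{proof}
Suppose that $\omega_j<\omega_i$. Then $\omega_i=p_j-p_i>1$, and so $j\notin S$. Replace the link of $\cC$ which ends at $j$ by $(i,j)$. The profile is nondecreasing along the old relations $\prec$ and strictly increasing along the new ones. A cycle would therefore use only old relations, so we still have a cascade.

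For the link $(i,j)$, all inequalities \eqref{LP} other than $p_j\ge p_j$ hold strictly; for the last family this follows from $p_k-p_j\le\omega_j<p_j-p_i$. In the inequalities of the other links, $p_j$ occurs only on the right. We can thus decrease $p_j$ slightly and keep a profile, which contradicts optimality.
\end{proof}

\section{Observation for the network model\label{SecObs}}

\subsection{Theoretical design of observers\label{SubDesign}}

\qquad Fix a cascade $\cC$ and any profile $p$ of $\cC$. Let $s_i$ be the product of the signs of the links from $o(i)$ to $i$, with $s_i=1$ on $S$. We consider the system
\begin{equation}
\begin{split}
\partial_t\hu_i&=\dv(A_i\nabla\hu_i)+f_i(t,x,\hu)+s_iK_i(t)\left(y_{o(i)}-\hu_{o(i)}\right),\\
K_i(t)&=B^{h_i^+}\lambda(t)^{p_i+\omega_i},
\end{split}\label{Obs}
\end{equation}
with the no-flux condition. Here $B>1$ is a constant and $\lambda$ is the tuning parameter.

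\begin{assumption}\label{H4}
The function $\lambda:[t_0,\infty)\to[1,\infty)$ is locally Lipschitz and $|\lambda'|\le\lambda^2$.
\end{assumption}

The system \eqref{Obs} is well posed by Proposition \ref{WP}. Every solution of \eqref{Net} solves \eqref{Obs} with its own exact output as data. It is therefore enough to compare two solutions of \eqref{Obs}. Put $\kappa=1+\max_ip_i$.

\begin{proposition}\label{Key}
There are constants $B$ and $C$, depending only on the network, $\cC$, $p$, $a$, $b$ and $\Lambda$, with the following property. Let $f\in\cF(a,b)$ and let $\lambda$ satisfy Assumption \ref{H4}. Let $\tu$ and $\hu$ solve \eqref{Obs} with data $\widetilde y$ and $y$ such that $\Vert y_k(t)-\widetilde y_k(t)\Vert\le\delta$ for $k\in S$. Then $e=\tu-\hu$ satisfies, for $t\ge t_0$ and $i\in V$,
\begin{equation}
\Vert e_i(t)\Vert\le C\lambda(t)^{p_i}\left(\exp\Big(-\kappa\int_{t_0}^t\lambda\Big)\max_k\Vert e_k(t_0)\Vert+\delta\right).\label{KeyEst}
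\end{equation}
\end{proposition}

The proof corrects the energy of each species by a cross term with its predecessor, as in hypocoercivity \cite{Villani}. The cross term is regularized by a resolvent, in the spirit of \cite{DMS}. The energies are then combined by a weighted maximum, as in small-gain theory \cite{DRW}.

\medskip
\begin{proof}
We may assume $a\le1\le b$. Replacing $u_i$ by $s_iu_i$, we may also assume that all links of $\cC$ have sign $+1$. Until $B$ is fixed at the end, the constants $C$ do not depend on $B$.

\emph{Step 1: scaling.} Let $W_i=B^{h_i}\lambda^{p_i}$ and $\Omega_i=K_i/W_i$. Note that $W_i=1$ on $S$. By \eqref{LP} and \eqref{margin},
\begin{equation}
\begin{gathered}
\Omega_i\ge B\lambda,\qquad W_k\le K_i/B\qquad(i\in V,\ k\in N(i)\setminus\{i^+\}),\\
K_i=W_j,\qquad \Omega_j\le\Omega_i/B\qquad((i,j)\in\cC).
\end{gathered}\label{weights}
\end{equation}
Put $z_i=e_i/W_i$ and $Y=\delta+\max_k\Vert z_k\Vert$. Terms with index $i^+$ are zero when $i$ has no successor.

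Let $K_iG_i$ be $f_i(\tu)$ minus the value of $f_i$ obtained when $\tu_{i^+}$ alone is replaced by $\hu_{i^+}$, with $G_i=0$ if there is no successor. Since $K_i=W_{i^+}$ when there is one,
\begin{equation}
\langle G_i,z_{i^+}\rangle\ge a\Vert z_{i^+}\Vert^2,\qquad \Vert G_i\Vert\le b\Vert z_{i^+}\Vert.\label{G}
\end{equation}
The error equation takes the form
\[
\partial_tz_i=\dv(A_i\nabla z_i)+\Omega_i\Phi_i,\qquad \Phi_i=G_i+g_i-J_i,\qquad J_i=z_{o(i)}+y_{o(i)}-\widetilde y_{o(i)}.
\]
The term $g_i$ collects the rest of $(f_i(\tu)-f_i(\hu))/K_i$ and $-p_i\lambda'z_i/(\lambda\Omega_i)$. By \eqref{weights}, $\Vert g_i\Vert\le CY/B$, and so $\Vert\Phi_i\Vert\le CY$. Let $D_i=(d_i/\Omega_i)^{1/2}\Vert\nabla z_i\Vert$, with $D_i=0$ for immobile $i$. Then
\begin{equation}
\frac1{2\Omega_i}\frac{d}{dt}\Vert z_i\Vert^2\le-D_i^2+\langle\Phi_i,z_i\rangle.\label{energy}
\end{equation}

\emph{Step 2: the cross term.} Let $(i,j)\in\cC$ and put
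\[
\mu=\frac{\Omega_j}{\Omega_i}\le\frac1B,\qquad R=\Big(I-\frac{d_j}{B\Omega_j}\Delta\Big)^{-1},
\]
where $\Delta$ is the Neumann Laplacian. If $j$ is immobile, then so is $i$; in that case $R=I$ and all gradient terms below are absent. The spectral theorem gives $\Vert R\Vert\le1$, $\Vert R'\Vert\le|\Omega_j'|/\Omega_j\le C\lambda$ and
\begin{equation}
\Vert z_j-Rz_j\Vert\le B^{-1/2}D_j,\qquad \Vert\nabla Rz_j\Vert\le\Vert\nabla z_j\Vert,\qquad
\Big(\frac{d_j}{\Omega_j}\Big)^{1/2}\Vert\nabla Rz_i\Vert\le B^{1/2}Y.\label{res}
\end{equation}
Also $|\mu'|\le C\lambda\mu$. The operator $R:X_j'\to X_j$ is symmetric and locally Lipschitz in time. Thus $Rz_j\in H^1_{loc}(X_j)$, and $X_j\subseteq X_i$ because $(i,j)$ is a link. The product rule therefore applies:
\begin{align*}
\frac1{\Omega_j}\frac d{dt}\big(\mu\langle z_i,Rz_j\rangle\big)
={}&\langle\Phi_i,Rz_j\rangle-\frac1{\Omega_i}\langle A_i\nabla z_i,\nabla Rz_j\rangle
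-\frac\mu{\Omega_j}\langle A_j\nabla z_j,\nabla Rz_i\rangle\\
&+\mu\langle\Phi_j,Rz_i\rangle+\frac1{\Omega_j}\langle z_i,(\mu R)'z_j\rangle .
\end{align*}
By \eqref{res}, the first term differs from $\langle\Phi_i,z_j\rangle$ by at most $CB^{-1/2}YD_j$. The second is absent if $i$ is immobile; otherwise, by \eqref{dcomp}, its modulus is at most $\Lambda^{3/2}\mu^{1/2}D_iD_j$. The modulus of the third is at most $\Lambda B^{-1/2}YD_j$, and that of the last two at most $CY^2/B$. Young's inequality gives
\begin{equation}
\frac1{\Omega_j}\frac d{dt}\big(\mu\langle z_i,Rz_j\rangle\big)\ge\langle\Phi_i,z_j\rangle-D_j^2-\Lambda^3\mu D_i^2-CY^2/B.\label{cross}
\end{equation}
Since $\mu^2/\Omega_j=\mu/\Omega_i$, inequality \eqref{energy} also gives
\begin{equation}
\frac1{2\Omega_j}\frac d{dt}\big(\mu^2\Vert z_i\Vert^2\big)\le-\mu D_i^2+CY^2/B.\label{pred}
\end{equation}

\emph{Step 3: corrected energies.} Define
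\[
E_j=\Vert z_j\Vert^2-2\mu\langle z_i,Rz_j\rangle+\Lambda^3\mu^2\Vert z_i\Vert^2\quad\text{if }(i,j)\in\cC,
\qquad E_j=\Vert z_j\Vert^2\quad\text{if }j\in S.
\]
In both cases
\begin{equation}
\big|E_j-\Vert z_j\Vert^2\big|\le\frac CB\max_k\Vert z_k\Vert^2.\label{close}
\end{equation}
For $(i,j)\in\cC$ we combine \eqref{energy} for $j$ with \eqref{cross} and \eqref{pred}. The terms $D_i^2$ and $D_j^2$ cancel. So does the injection, because $J_i=J_j$. By \eqref{G},
\[
\frac{E_j'}{2\Omega_j}\le\langle\Phi_j-\Phi_i,z_j\rangle+\frac{CY^2}B
\le-a\Vert z_j\Vert^2+b\Vert z_{j^+}\Vert\Vert z_j\Vert+\frac{CY^2}B.
\]
For $j\in S$, inequality \eqref{energy} gives the same final bound with the additional term $\delta\Vert z_j\Vert$. By Young's inequality and \eqref{close} we obtain, for every $j\in V$,
\begin{equation}
\frac{E_j'}{\Omega_j}\le-aE_j+\frac{2b^2}aE_{j^+}+\frac CB\max_k\Vert z_k\Vert^2+C\delta^2.\label{Ej}
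\end{equation}

\emph{Step 4: conclusion.} Let $\ell(j)$ be the number of links from $o(j)$ to $j$, and put
\[
\cE=\max_j\,(8b^2/a^2)^{\ell(j)}E_j.
\]
For large $B$, \eqref{close} gives $\frac12\max_k\Vert z_k\Vert^2\le\cE\le C\max_k\Vert z_k\Vert^2$. The function $\cE$ is locally absolutely continuous. At almost every time its derivative is that of any term which attains the maximum. For such an index $j$ we have $(2b^2/a)E_{j^+}\le(a/4)E_j$. For large $B$, \eqref{Ej} then yields
\[
\cE'\le-\tfrac a2\,\Omega_j\,(\cE-C_0\delta^2)
\]
with a constant $C_0$. We fix such a $B$ with $aB\ge4\kappa$. As $\Omega_j\ge B\lambda$, the positive part of $\cE(t)-C_0\delta^2$ is at most $\cE(t_0)\exp(-2\kappa\int_{t_0}^t\lambda)$. Since $e_i=W_iz_i$ and $W_k(t_0)\ge1$, this proves \eqref{KeyEst}.
\end{proof}

We now state the main result of this subsection.

\begin{theorem}\label{Upper}
Let $m\ge1$, let $S$ be forcing and let $p$ be a profile of a cascade, for instance $p=p^\ast$. Take $B$ as in Proposition \ref{Key}. Let $f\in\cF(a,b)$ and let $u,y$ satisfy \eqref{Net}--\eqref{Out}.
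\begin{enumerate}
\item[$(i)$] For each constant $\lambda\ge1$, the observer \eqref{Obs} satisfies
\[
\Vert\hu_i(t)-u_i(t)\Vert\le C\lambda^{p_i}\Big(e^{-\lambda t}\max_k\Vert\hu_k(0)-u_k(0)\Vert+\delta\Big),\qquad t\ge0.
\]
\item[$(ii)$] Let $\lambda(t)=\max(1,1/t)$, and let $\hu^\tau$ solve \eqref{Obs} on $[\tau,\infty)$ with $\hu^\tau(\tau)=0$. For each $t>0$, $\hu^\tau(t)$ converges in $H^n$ as $\tau\to0$. The limit $\hu(t)$ uses only the data $y|_{(0,t)}$ and satisfies
\[
\Vert\hu_i(t)-u_i(t)\Vert\le C\delta\max(1,t^{-p_i}).
\]
In particular $\cR^f_i(T,\delta)\le C\delta T^{-p_i}$ for $0<T\le1$.
\end{enumerate}
The constant $C$ depends only on the network, $\cC$, $p$, $a$, $b$ and $\Lambda$.
\end{theorem}

\begin{proof}
$(i)$ Apply Proposition \ref{Key} with $\tu=u$.

$(ii)$ Let $\overline u=\max_k\max_{[0,1]}\Vert u_k\Vert$. For $\tau\le\min(1,t)$ we have $\exp(-\int_\tau^t\lambda)\le\tau\lambda(t)\le1$. Hence
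\begin{equation}
\Vert\hu^\tau_i(t)-u_i(t)\Vert\le C\lambda(t)^{p_i}\big((\tau\lambda(t))^\kappa\,\overline u+\delta\big).\label{tau}
\end{equation}
For $\tau'<\tau$ this gives $\Vert\hu_k^{\tau'}(\tau)\Vert\le C\tau^{1-\kappa}(\overline u+\delta)$. The solutions $\hu^{\tau'}$ and $\hu^\tau$ have the same data on $[\tau,\infty)$, so Proposition \ref{Key} gives
\[
\Vert\hu_i^{\tau'}(t)-\hu_i^\tau(t)\Vert\le C\lambda(t)^{p_i+\kappa}\,\tau\,(\overline u+\delta).
\]
The limit therefore exists, and we let $\tau\to0$ in \eqref{tau}.
\end{proof}

No derivative of the data is used. For $\delta>0$ the singular gain can be avoided: by \eqref{tau}, a small positive $\tau$ already gives the same order of accuracy at a given time.

\subsection{Evaluation of the observers\label{SubEval}}

\qquad We now compare \eqref{Obs} with arbitrary estimators. We first choose curves which are large on the hidden species and small on the measured ones, and then find a kinetics which produces them. An immobile species may follow two curves $e^+$ and $e^-$ on finely interlaced parts of $U$. A mobile species only feels their average effect.

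Let $\Theta_i\ge0$, $i\in V$, be given amplitudes and put $\overline\Theta_i=\max_{k\in N(i)}\Theta_k$. A species $k\in N(i)$ is \emph{leading} for $i$ if $\Theta_k=\overline\Theta_i$.

\begin{proposition}\label{Real}
Let $0<c_1\le1$. Let $e_i^\sigma\in C^1([0,T];\R^m)$, $\sigma=\pm$, with $e_i^+=e_i^-$ for mobile $i$, and
\begin{equation}
\Theta_i/2\le|e_i^\sigma|\le2\Theta_i,\qquad|\dot e_i^\sigma|\le9\overline\Theta_i.\label{R1}
\end{equation}
Assume that each $i$ with $\overline\Theta_i>0$ satisfies one of the following conditions for all $t$ and $\sigma$, where $\mathbf n_k^\sigma=s_{ik}e_k^\sigma/|e_k^\sigma|$:
\begin{enumerate}
\item[$(a)$] some $j\in M(i)$ is leading and $\dot e_i^\sigma\cdot\mathbf n_j^\sigma\ge c_1\overline\Theta_i+2\sum_{k\in M(i)\setminus\{j\}}\Theta_k$;
\item[$(b)$] some $j\in N(i)\setminus M(i)$ is leading;
\item[$(c)$] two species $j,k\in M(i)$ are leading and $\mathbf n_j^\sigma\cdot\mathbf n_k^\sigma\le1-c_1$;
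\item[$(d)$] $i$ is mobile, some $j\in M(i)$ is leading and $\mathbf n_j^+\cdot\mathbf n_j^-\le1-c_1$.
\end{enumerate}
Then there are $0<a_0\le1\le b_0$, depending only on $n$ and $c_1$, with the following property. For every $\zeta>0$ there are a linear kinetics $f\in\cF(a_0,b_0)$, a function $\chi:U\to\{\pm1\}$ whose mean has modulus at most $\zeta$, and a solution $u$ of \eqref{Net} such that
\[
\Vert u_i(t)-e_i^{\chi(\cdot)}(t)\Vert\le\zeta\qquad(i\in V,\ 0\le t\le T).
\]
\end{proposition}

\begin{proof}
Fix $i$. We choose the contribution $F_{ik}^\sigma(t)\in\R^m$ of each $k\in N(i)$ to the $i$th equation. Start from $F_{ik}^\sigma=s_{ik}e_k^\sigma$ for $k\in M(i)$ and $F^\sigma_{ik}=0$ otherwise. The defect $Q^\sigma=\dot e_i^\sigma-\sum_kF_{ik}^\sigma$ satisfies $|Q^\sigma|\le(9+2n)\overline\Theta_i$. If $\overline\Theta_i=0$ there is nothing to correct. Otherwise put $C_1=(9+2n)/c_1$ and proceed as follows.
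\begin{itemize}
\item In cases $(a)$ and $(b)$, add $Q^\sigma$ to $F_{ij}^\sigma$.
\item In case $(c)$, let $Z^\sigma=C_1\overline\Theta_i(\mathbf n_j^\sigma-\mathbf n_k^\sigma)$. Add $Q^\sigma+Z^\sigma$ to $F_{ij}^\sigma$ and $-Z^\sigma$ to $F_{ik}^\sigma$.
\item In case $(d)$, let $Z_i=C_1\overline\Theta_i(\mathbf n_j^+-\mathbf n_j^-)$. Add $Q^\pm\pm Z_i$ to $F_{ij}^\pm$.
\end{itemize}
Put $Z_i=0$ outside case $(d)$. In case $(a)$ the new vector satisfies $F_{ij}^\sigma\cdot\mathbf n_j^\sigma\ge c_1\overline\Theta_i$. In cases $(c)$ and $(d)$ each added vector has a nonnegative scalar product with the corresponding $\mathbf n$. Only leading contributions were changed. With $a_0=c_1/2$ and a constant $b_0=b_0(n,c_1)$ we thus have
\[
\sum_kF_{ik}^\pm=\dot e_i^\pm\pm Z_i,\qquad|F_{ik}^\sigma|\le\frac{b_0}3|e_k^\sigma|,\qquad
s_{ik}F_{ik}^\sigma\cdot e_k^\sigma\ge a_0|e_k^\sigma|^2\quad\text{if }k\in M(i).
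\]

For $\Theta_k>0$ write $e=e_k^\sigma$, $F=F_{ik}^\sigma$ and define
\[
P_{ik}^\sigma=|e|^{-2}\big((F\cdot e)I+Fe^{\top}-eF^{\top}\big).
\]
This matrix maps $e$ to $F$, its norm is at most $b_0$, and its symmetric part is $|e|^{-2}(F\cdot e)I$. For $\Theta_k=0$ let $P_{ik}^\sigma=s_{ik}I$ if $k\in M(i)$ and $P^\sigma_{ik}=0$ otherwise. Keep these matrices constant after time $T$. Let $\chi_r(x)$ be the sign of $\sin(rx_1)$. The kinetics
\[
f_i(t,x,u)=\sum_{k\in N(i)}P_{ik}^{\chi_r(x)}(t)\,u_k
\]
belongs to $\cF(a_0,b_0)$.

Let $u$ be the solution with $u(0)=e^{\chi_r}(0)$. For mobile $i$, the function $e_i^{\chi_r}$ does not depend on $x$. So $z=u-e^{\chi_r}$ solves
\[
\partial_tz_i=\dv(A_i\nabla z_i)+f_i(t,x,z)+\chi_rZ_i(t),\qquad z(0)=0.
\]
The source occurs only in equations with $d_i>0$. The energy inequality and Gronwall's lemma give $\max_{[0,T]}\Vert z_i\Vert\le C\Vert\chi_r\Vert_{H^1(U)'}$, with $C$ independent of $r$. As $r\to\infty$, $\chi_r$ tends to $0$ weakly in $L^2(U)$, hence strongly in $H^1(U)'$ by Rellich's theorem. We take $\chi=\chi_r$ with $r$ large.
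\end{proof}

If case $(d)$ is never used, the same proof with $\chi\equiv1$ shows that $e^+$ is an exact solution for a kinetics independent of $x$. The next theorem therefore also applies to ordinary differential equations.

\begin{theorem}\label{Lower}
For every network there is $\Gamma$ such that the following holds when $b/a\ge\Gamma$, for all diffusion matrices satisfying Assumption \ref{H3}.
\begin{enumerate}
\item[$(i)$] Let $S$ be forcing. Assume that $m\ge4$, or that $m\ge2$ and the network is simple. There are $c,C,T_0>0$ such that
\[
c\,\delta\,T^{-p_i^\ast}\le\sup_{f\in\cF(a,b)}\cR_i^f(T,\delta)\le C\,\delta\,T^{-p_i^\ast}
\qquad(i\in V,\ \delta>0,\ 0<T\le T_0).
\]
\item[$(ii)$] Let $S$ not be forcing, and let $i$ be still unknown when the rule stops. Assume that $m\ge2$, or that the network is simple. Then
\[
\sup_{f\in\cF(a,b)}\cR_i^f(T,\delta)=\infty\qquad(\delta>0,\ T>0).
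\]
The worst-case error is infinite even if only the spatial mean of $u_i(T)$ is to be estimated.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the lower bounds in one class $\cF(a_0,b_0)$ depending only on the network. Indeed, a linear change of time multiplies $a_0$, $b_0$ and the diffusion matrices by a common factor, so we can take $\Gamma=b_0/a_0$.

We use the usual symmetry argument of optimal recovery. If $f$ is linear and a solution $u$ satisfies $\Vert u_k(t)\Vert\le\delta$ for $k\in S$ and $t\le T$, then $u$ and $-u$ are both compatible with $y=0$. Hence $\cR_i^f(T,\delta)\ge\Vert u_i(T)\Vert$, and similarly for the mean.

Choose unit vectors $\xi_i^\sigma\in\R^2$ with polar angles in $[0,\pi/4]$, all distinct except that $\xi_i^+=\xi_i^-$ for mobile $i$. All their scalar products are at least $1/\sqrt2$. Those of distinct vectors are at most some $\varpi\in(0,1)$. Put $c_1=\min(1/4,(1-\varpi)/2)$. The curves below take values in a subspace of $\R^m$.

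\medskip
$(i)$ The upper bound is Theorem \ref{Upper}. For the lower bound write $p=p^\ast$. If the network is simple, we identify $\R^2$ with $\C$. Otherwise we view $\R^2$ as the real part of $\C^2=\R^4$. In both cases the $\xi_i^\sigma$ can be multiplied by complex numbers. Let
\[
\tau=\min\big(1/20,(1-\varpi)/16\big),\qquad\lambda=\tau/T,\qquad\Theta_i=\lambda^{p_i},
\]
so that $\lambda\to\infty$ as $T\to0$.

\emph{The curves.} If $i$ is driven by $j$ then $p_j>p_i$, so we can define the curves in the order of decreasing $p_i$. Put
\[
\psi_i^\sigma(t)=
\begin{cases}
\lambda^{p_i}\,\xi_i^\sigma&\text{if }\omega_i=1,\\
\lambda^{p_i}\,\phi_i\exp\big(\sqrt{-1}\,\lambda^{\omega_i}t\big)\,\xi_i^\sigma&\text{if }\omega_i>1.
\end{cases}
\]
The phase is $\phi_i=-\sqrt{-1}\,s_{ij}\phi_j$ if $i$ is driven by $j$ and $\omega_i=\omega_j>1$, and $\phi_i=1$ otherwise. Then put
\begin{equation}
e_i^\sigma=
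\begin{cases}
\psi_i^\sigma+s_{ij}\int_0^te_j^\sigma&\text{if $i$ is driven by $j$ and }\omega_i=1,\\
\psi_i^\sigma+4s_{ij}\,\mathcal Ie_j^\sigma&\text{if $i$ is driven by $j$ and }1<\omega_i<\omega_j,\\
\psi_i^\sigma&\text{in all other cases.}
\end{cases}\label{curves}
\end{equation}
Here $\mathcal I$ integrates a finite sum of nonconstant exponentials term by term, without adding a constant. A mobile species can only be driven by a mobile one, so $e_i^+=e_i^-$ for mobile $i$.

By induction, if $\omega_i>1$ then $e_i^\sigma-\psi_i^\sigma$ is a sum of at most $n$ exponentials with frequencies at least $\lambda^{\omega_i}$ and coefficients $o(\lambda^{p_i})$. Indeed, in the second line of \eqref{curves} the coefficients of $\mathcal Ie_j^\sigma$ are $O(\lambda^{p_j-\omega_j})$, and $p_j-\omega_j<p_j-\omega_i=p_i$. In the first line $p_j\le p_i+1$, so by induction the integral has modulus at most $2T\lambda^{p_j}\le2\tau\lambda^{p_i}$. For large $\lambda$ we get, on $[0,T]$,
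\begin{equation}
|e_i^\sigma-\psi_i^\sigma|\le2\tau\Theta_i,\qquad
\left|\frac{e_i^\sigma}{|e_i^\sigma|}-\frac{\psi_i^\sigma}{\Theta_i}\right|\le4\tau.\label{near}
\end{equation}
Moreover $|\dot\psi_i^\sigma|$ equals $\overline\Theta_i$ if $\omega_i>1$ and $0$ otherwise. Hence \eqref{R1} holds.

\emph{Driven species.} Let $i$ be driven by $j$. We claim that $\dot e_i^\sigma\cdot\mathbf n_j^\sigma\ge\Theta_j/2$. In the first line of \eqref{curves} this product equals $|e_j^\sigma|$. In the second it is at least $4|e_j^\sigma|-\Theta_j$. By Proposition \ref{Exchange}, the only other possibility is $\omega_i=\omega_j>1$. Then
\[
\dot e_i^\sigma=s_{ij}\Theta_j\,\phi_j\exp\big(\sqrt{-1}\,\lambda^{\omega_j}t\big)\,\xi_i^\sigma ,
\]
and by \eqref{near} the product is at least $(1/\sqrt2-4\tau)\Theta_j\ge\Theta_j/2$. This proves the claim. The other amplitudes in $N(i)$ are $o(\Theta_j)$, so condition $(a)$ holds for large $\lambda$.

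\emph{Other species.} Suppose that $i$ is not driven and that $(b)$ fails. Then all leading species belong to $M(i)$. If there are two of them, $j$ and $k$, the network is not simple and we work in $\C^2$. The Hermitian product of $\psi_j^\sigma/\Theta_j$ and $\psi_k^\sigma/\Theta_k$ has modulus $\xi_j^\sigma\cdot\xi_k^\sigma\le\varpi$. By \eqref{near},
\[
\mathbf n_j^\sigma\cdot\mathbf n_k^\sigma\le\varpi+8\tau\le1-c_1,
\]
which is $(c)$. If there is only one leading species $j$, then $(i,j)$ is not a link. So $i$ is mobile and $j$ is immobile. Since $\psi_j^+\cdot\psi_j^-\le\varpi\Theta_j^2$, condition $(d)$ follows in the same way.

Proposition \ref{Real} with $\zeta=1/4$ now gives a linear kinetics and a solution such that $\Vert u_k(t)\Vert\le3$ for $k\in S$, $t\le T$, and $\Vert u_i(T)\Vert\ge\lambda^{p_i}/4$ for all $i$. The symmetry argument applied to $\delta u/3$ gives $\cR_i^f(T,\delta)\ge\delta(\tau/T)^{p_i}/12$.

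\medskip
$(ii)$ Let $V_0$ be the set of species which are unknown when the rule stops. Put $\Theta_k=1$ on $V_0$, and $\Theta_k=0$, $e_k^\sigma=0$ elsewhere. On $V_0$ we take constant curves. If $m\ge2$, let $e_k^\sigma=\xi_k^\sigma$. If $m=1$, let $e_k^\pm=1$ for mobile $k$, and $e_k^+=2$, $e_k^-=-1$ for immobile $k$. Then \eqref{R1} holds.

Consider a species $l$ such that $N(l)$ meets $V_0$. Its leading species are those of $N(l)\cap V_0$. If $(b)$ fails, they all belong to $M(l)$. If there are at least two, then the network is not simple, $m\ge2$, and $(c)$ holds. If there is only one, say $j$, then $(l,j)$ is not a link, since the rule has stopped. So $l$ is mobile, $j$ is immobile, and $(d)$ holds.

For small $\zeta$, Proposition \ref{Real} gives a linear kinetics and a solution such that $\Vert u_k(t)\Vert\le\zeta$ for $k\in S$, $t\le T$, while the mean of $u_i(T)$ has modulus at least $1/4$. The symmetry argument applied to $\delta u/\zeta$ gives an error at least $\delta/(4\zeta)$ on the mean. We let $\zeta\to0$.
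\end{proof}

Profiles do not depend on $m$. Taking $m=4$ and comparing Theorem \ref{Lower}$(i)$ with Theorem \ref{Upper}, we see that $p_i^\ast\le p_i$ for every $i$ and every profile $p$ of every cascade. So $p^\ast$ is unique, and one cascade is the best for all species at once.

\subsection{An example with exponentially large exponents\label{SubEx}}

\qquad If a single measured species is forcing, there is one chain and $p^\ast=(0,1,\dots,n-1)$ along it. This is the classical high-gain scaling. A second measured species can change the picture completely.

Let $L\ge2$, $n=3L+2$, $V=\{1,\dots,n\}$ and $S=\{1,2\}$, with no mobile species. Group the hidden species in blocks $\mathcal B_k=\{3k,3k+1,3k+2\}$, $1\le k\le L$, and form the two increasing chains
\[
1,\ \mathcal B_1,\ \mathcal B_3,\ \dots\qquad\text{and}\qquad 2,\ \mathcal B_2,\ \mathcal B_4,\ \dots
\]
If $j$ follows $i$ in a chain, let $M(i)=\{j\}$, $s_{ij}=1$ and $N(i)=\{1,\dots,j\}$. If $i$ ends a chain, let $M(i)=\emptyset$ and $N(i)=V$. This network is simple, and the rule determines $3,4,\dots,n$ in turn.

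\begin{proposition}\label{Expo}
For this network $\max_ip_i^\ast=p_n^\ast=5\cdot2^{L-1}-2$. Moreover, there is a network of $2n$ scalar ordinary differential equations with four outputs such that, when $b/a$ is large enough,
\[
\sup_{f\in\cF(a,b)}\max_i\cR_i^f(T,\delta)\asymp\delta\,T^{-(5\cdot2^{L-1}-2)}\qquad\text{as }T\to0.
\]
\end{proposition}

\begin{proof}
There is only one cascade, and every profile is nondecreasing in the index. Let $x_k=p_{3k+2}-p_{3k}=\omega_{3k}+\omega_{3k+1}$. Then $x_k\ge2\omega_{3k+2}$ and $x_L\ge2$. For $k<L$ the set $N(3k+2)$ contains $\mathcal B_{k+1}$, so
\[
\omega_{3k+2}\ge p_{3k+5}-p_{3k+2}\ge x_{k+1}.
\]
Hence $x_k\ge2^{L-k+1}$. Also $p_3=\omega_1\ge x_1/2$, and therefore $p_n\ge p_3+\sum_kx_k\ge5\cdot2^{L-1}-2$.

For equality take $p_3=2^{L-1}$, increments $2^{L-k}$ inside $\mathcal B_k$, and $p_{3k+3}=p_{3k+2}$. Then $\omega=2^{L-k}$ on $\mathcal B_k$, $\omega_1=2^{L-1}$ and $\omega_2=3\cdot2^{L-1}$, so this is a profile.

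For the second statement, split each species with $m=2$ into two scalar species. Each component of $i$ keeps the same component of $i^+$ as its monotone coupling, and may depend on both components of the other species of $N(i)$. The four measured components are forcing, and $p^\ast$ repeated twice is a profile. Theorem \ref{Upper} gives the upper bound.

For the lower bound we use the proof of Theorem \ref{Lower}$(i)$ with $m=2$. Cases $(c)$ and $(d)$ do not occur, so we may take all $\xi_i^\sigma$ equal and $\chi\equiv1$. The second line of \eqref{curves} does not occur either, because every link belongs to the cascade. Thus $\dot e_i=e_{i^+}$ for driven $i$, and $P_{ii^+}=I$ in both cases $(a)$ and $(b)$. The kinetics is therefore admissible for the split network, and the lower bound holds for at least one of the two components of $u_n$.
\end{proof}

For instance, $n=32$ gives $p_n^\ast=2558$. For $L\ge3$ the inequality $x_1\ge4x_3$ also shows that no profile is affine along the first chain. Concave weights are thus needed.

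\section{Observation for the anthracnose models\label{SecAn}}

\subsection{Theoretical design of the observer}

\qquad We apply Theorem \ref{Upper} to \eqref{An1}--\eqref{An3}. Measurements are needed only during a window $[0,T_1]$, $T_1\le1$, in which the berries are present, not entirely rotten and sensitive to the disease.

\begin{assumption}\label{H5}
The functions $\alpha,w$ are nonnegative, bounded and measurable, $\eta$ is measurable with a positive lower bound, and $\varepsilon>0$. The matrix $A$ is bounded, measurable and uniformly elliptic, or it is zero.
\end{assumption}

\begin{assumption}\label{H6}
During $[0,T_1]$ the solution $(\theta,v,\rho)$ stays in $\mathcal Q=[0,1]\times[v_0,v_{\max}]\times[0,\rho_0]$, where $v_0>0$ and $\rho_0<1$. On $[0,T_1]\times U\times\mathcal Q$ the functions $\beta,\overline\gamma$ are bounded, measurable and uniformly Lipschitz in the state, and $\overline\gamma-\gamma_0\theta$ is nondecreasing in $\theta$ for some $\gamma_0>0$.
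\end{assumption}

The rot function simulated in \cite{FHB} satisfies this monotonicity condition on every closed window which avoids the zeros of its time-dependent factor.

Let $\Pi$ be the projection onto $\mathcal Q$, and let $\Pi_1$ be the projection of $\R$ onto $[0,1]$. Let $f_v$ be the right side of \eqref{An2} composed with $\Pi$. Let $f_\rho$ be the right side of \eqref{An3} composed with $\Pi$, plus $\theta-\Pi_1\theta$. From measurements $y_v$ of $v$ and $y_r$ of $v_r$ we form $y_\rho=y_r/\max(y_v,v_0)$. On $(0,T_1]$ the observer is
\begin{align*}
\partial_t\widehat\theta&=\alpha(1-w\widehat\theta)+\dv(A\nabla\widehat\theta)+B^3t^{-2}(y_\rho-\widehat\rho),\\
\partial_t\widehat v&=f_v(t,x,\widehat\theta,\widehat v)+B^3t^{-1}(y_v-\widehat v),\\
\partial_t\widehat\rho&=f_\rho(t,x,\widehat\theta,\widehat v,\widehat\rho)+B^2t^{-1}(y_\rho-\widehat\rho),
\end{align*}
started as in Theorem \ref{Upper}$(ii)$. After $T_1$ we let $\widehat\theta$ follow \eqref{An1} without correction.

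\begin{theorem}\label{Anth}
Under Assumptions \ref{H5} and \ref{H6} there are $B$ and $C$, depending only on the bounds in these assumptions, with the following property. If $\Vert y_v-v\Vert\le\delta$ and $\Vert y_r-v_r\Vert\le\delta$ on $(0,T_1)$, then
\[
\Vert\widehat\theta(t)-\theta(t)\Vert\le\frac{C\delta}{\min(t,T_1)}\qquad\text{for all }t>0.
\]
\end{theorem}

\begin{proof}
The modified kinetics is globally Lipschitz and agrees with the original one on $\mathcal Q$. The function $f_\rho$ is strongly increasing in $\theta$, with $a=\min(1,\gamma_0(1-\rho_0))$. The network has $S=\{v,\rho\}$, $N(\theta)=\{\theta\}$, $N(v)=\{v,\theta\}$, $N(\rho)=V$ and the single link $(\rho,\theta)$. Its optimal profile has $p_\theta=1$, and \eqref{Obs} gives the gains above.

With $\widetilde v=\max(y_v,v_0)$ we have $|\widetilde v-v|\le|y_v-v|$ and
\[
y_\rho-\rho=\big(y_r-v_r+\rho(v-\widetilde v)\big)/\widetilde v .
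\]
So $\Vert y_\rho-\rho\Vert\le2\delta/v_0$, and Theorem \ref{Upper}$(ii)$ gives the bound up to $T_1$. After $T_1$ the norm $\Vert\widehat\theta-\theta\Vert$ is nonincreasing, because $\alpha w\ge0$.
\end{proof}

\subsection{Evaluation on a model with a hidden reservoir}

\qquad The condition on mobility is visible in a single scalar model. Let $A$ be uniformly elliptic and add an immobile stock of inoculum $\iota(x)$, constant in time. Let it act through $\alpha=\alpha(\iota)$, where $\alpha$ is positive, continuous, strictly increasing and not affine on an interval. The pair $(\theta,\iota)$ is not a link.

Choose values $\iota_+,\iota_-,\iota_0$ with $2\alpha(\iota_0)=\alpha(\iota_+)+\alpha(\iota_-)$ but $2\iota_0\ne\iota_++\iota_-$. Compare the constant stock $\iota_0$ with the striped stock $\iota_{\chi_r(x)}$, for the same initial values of $\theta,v,\rho$. Let $\theta_0$ be the inhibition rate for $\iota_0$. The difference of the two rates solves a linear equation whose source is a constant multiple of $\chi_r(1-w\theta_0)$. This source tends to $0$ in $L^2(0,T_1;H^1(U)')$, by Rellich's theorem and dominated convergence.

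Hence the two rates become arbitrarily close in $C([0,T_1];L^2(U))$ as $r\to\infty$. With the Lipschitz kinetics $f_v,f_\rho$ the same is true of $v$ and $\rho$, by Gronwall's lemma. The mean stocks, however, stay apart. No estimate of the total inoculum can therefore be uniformly accurate as $\delta\to0$.

\section{Conclusion and prospects\label{SecConc}}

\qquad The approach of \cite{FHB}, which uses one pointwise correction with and without diffusion, works for every network whose measured species are forcing. The chains must never pass from a mobile species to an immobile one. Under this restriction, unequal and rough diffusion matrices change the constants but not the exponents. For species with at least four components and large $b/a$, the observer \eqref{Obs} attains the best worst-case exponent on every species.

For scalar species the upper bounds hold in full, but we have not determined the exact exponents in general. Signs can also make the forcing condition too strong when the network is not simple. For example, if $\dot u_1=c_1u_3+c_2u_4$ and $\dot u_2=c_3u_3-c_4u_4$ with positive coefficients, then $u_1,u_2$ determine $u_3,u_4$ although the rule cannot start. Our lower bounds concern the worst kinetics of the class, which may depend on $T$ and oscillate quickly in time; a given smooth kinetics may behave better. It would be useful to know how time regularity lowers the exponents, and what replaces them for random noise or for measurements on a part of the domain.

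\end{document}
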